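# A VARIATIONAL PRINCIPLE FOR WHOLE EFFICIENT SETS, COLLECTIVE SHARPNESS AND STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every bounded continuous problem with finitely many criteria on a complete metric space admits an arbitrarily small Lipschitz perturbation which stabilizes its whole efficient set. The perturbed efficient set lies within Hausdorff distance $O(\varepsilon\log^4(1/\varepsilon))$ of the set of $\varepsilon$-solutions of any problem uniformly $\varepsilon$-close to the perturbed one. The principle extends to lower semicontinuous vector equilibrium problems satisfying the triangle inequality and a polynomial covering bound. In contrast with the scalar case, a power of the logarithm is necessary, even for linear criteria on a compact subset of a Euclidean space.

## Introduction

Let $(X,d)$ be a metric space and let $C\subset X$ be nonempty. Let $Y\neq\{0\}$ be a normed space ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior. We fix $e\in\operatorname{int}\mathcal K$ such that $\mathcal K$ contains the closed unit ball centred at $e$. A bifunction $F:C\times C\to Y$ defines

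- the *vector equilibrium problem* $(VEP)$, with solution set
$$S(F)=\{x\in C:\ F(x,y)\notin-\mathcal K\setminus\{0\}\ \text{ for all } y\in C\},$$
- the *weak problem* $(WVEP)$, with sets of $\varepsilon$-solutions
$$W_\varepsilon(F)=\{x\in C:\ F(x,y)+\varepsilon e\notin-\operatorname{int}\mathcal K\ \text{ for all } y\in C\}$$
and solution set $W(F)=W_0(F)\supset S(F)$.

The choice $F(x,y)=\phi(y)-\phi(x)$ gives the vector optimization problem $(VOP)$. In this case we write $S(\phi)$, $W(\phi)$ and $W_\varepsilon(\phi)$.

These solution sets are seldom singletons, and a basic question is how far they move when the data change. Bednarczuk [3] obtained Hölder estimates of order $\frac12$ without convexity or uniqueness. Her hypotheses are a domination property and a strong pseudomonotonicity which, for $(VOP)$, makes all solutions sharp with one constant. Related estimates are given in [6, 16].

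In scalar optimization, sharpness can always be arranged. By Ekeland's principle [11], a small Lipschitz perturbation produces a sharp minimum, and such a minimum is Lipschitz stable. The smooth principles [7, 9] play a similar role. The vector versions of these principles, e.g. [4, 5, 13], produce one distinguished solution and do not control the others. Generic results such as [20, 21] concern well-posedness or continuity and give no rate. Rates are available for structured data: see [8] for semi-algebraic set-valued mappings, and [15] for upper Hölder estimates under nondegeneracy at infinity.

We ask whether one small perturbation can give an estimate like that of [3] for the whole solution set. It cannot in general make all solutions sharp (Example 1.2). We therefore introduce a notion of *collective sharpness* and prove the following.

1. Let $C$ be complete, and let $F$ satisfy the triangle inequality, lower semicontinuity and covering conditions (A1)–(A3) below. An arbitrarily small Lipschitz perturbation makes $F$ collectively sharp with modulus $L\varepsilon\log^4(1/\varepsilon)$. It also yields the domination property, a compact weak solution set and a linear error bound. The hypotheses hold for every bounded continuous $(VOP)$ with $Y=\mathbb R^m$.
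2. In a Hilbert space the perturbation can be taken small in $C^2$, and the modulus is then $L\varepsilon^{1/2}\log^4(1/\varepsilon)$.
3. In any Lipschitz family through the problem obtained in 1, the solution mapping is upper Lipschitz at that problem. If the nearby problems have the domination property, it is also lower Hölder there of every order less than $1$.
4. Order $1$ is unattainable in general. For some problems, every small Lipschitz perturbation leaves a lower modulus of at least $\varepsilon\log^{1/5}(1/\varepsilon)$ along a sequence $\varepsilon\to0$. This occurs with $28$ linear criteria, and also with two continuous criteria.

Section 1 introduces collective sharpness. Section 2 produces it at a single scale, and Section 3 at all scales. Section 4 contains the stability results, which are specialized to $(VOP)$ in Section 5. The lower bound is proved in Section 6.

## 1. Sharpness concepts

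We write $B(x,r)$ for open balls, $d_H$ for the Hausdorff distance and $\log$ for the logarithm to base $2$. We use the scalarizing function of [14],
$$\sigma(v)=\min\{t\in\mathbb R:\ v\le te\}.$$
It is subadditive, monotone and $1$-Lipschitz, and $\sigma(v+te)=\sigma(v)+t$. Moreover, $v\le te$ iff $\sigma(v)\le t$, and $v\in-\operatorname{int}\mathcal K$ iff $\sigma(v)<0$.

Put $f_x(y)=\sigma(F(x,y))$ and consider the following conditions.

- **(A1):** $F(x,x)=0$ and $F(x,z)\le F(x,y)+F(y,z)$ for all $x,y,z\in C$.
- **(A2):** every $f_x$ is lower semicontinuous on $C$.
- **(A3):** there is $\kappa\ge1$ such that, for each $0<\varepsilon\le\frac12$, some set $T_\varepsilon\subset C$ with at most $\varepsilon^{-\kappa}$ elements has the following property: for every $x\in C$ there is $t\in T_\varepsilon$ with $F(x,t)\le\varepsilon e$ and $F(t,x)\le\varepsilon e$.

Condition (A1) is the usual one in Ekeland principles for equilibria [5], and it is automatic for $(VOP)$. Condition (A3) holds for $(VOP)$ when $\phi(C)$ is a bounded subset of $\mathbb R^m$. It also holds for arbitrary $Y$ when $C$ is a bounded subset of $\mathbb R^n$ and $F$ is Hölder continuous and vanishes on the diagonal.

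Under (A1) and (A3) the functions $f_x$ are bounded, and $\sup_C|f_x-f_t|\le\varepsilon$ for $x,t$ as in (A3).

We say that $F$ has the *domination property* (DP) if for every $x\in C$ there is $x_0\in S(F)$ with $F(x,x_0)\le0$. Under (A1) this gives $F(x_0,x)\in\mathcal K$, which is the condition used in [3].

**Definition 1.1.** The bifunction $F$ is *collectively sharp with modulus* $\omega$ on $(0,\bar\varepsilon]$ if, for every $0<\varepsilon\le\bar\varepsilon$ and every $x\in W_\varepsilon(F)$, there is $x'\in C$ such that
$$y\in C,\quad F(x',y)\le\varepsilon e\quad\Longrightarrow\quad d(y,x)\le\omega(\varepsilon).\tag{1}$$

A sharp solution $x$ in the sense of [2, 3] satisfies (1) with $x'=x$ and $\omega(\varepsilon)=c\sqrt\varepsilon$. Definition 1.1 allows $x$ to be replaced by a nearby point which depends on the scale, and it also covers approximate solutions. The replacement is needed.

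**Example 1.2.** Let $C=[-1,1]\times\{1,2\}$, $\mathcal K=\mathbb R^2_+$ and $\phi(t,i)=(t,-it)$. After any perturbation with small supremum and small Lipschitz constant, the image of $C$ still consists of two strictly decreasing curves which cross. The two preimages of a crossing point are efficient and have the same value, so neither is sharp.

**Lemma 1.3.** *Assume (A1) and (A2). If the set $\{y\in C:F(x,y)\le0\}$ is compact, then it meets $S(F)$. In particular, (DP) holds when $C$ is compact.*

*Proof.* Write $y\preceq z$ if $F(z,y)\le0$. This is a preorder with closed lower sections. By compactness and Zorn's lemma there is a minimal element $x_0\preceq x$. If $F(x_0,y)\le0$, minimality gives $F(y,x_0)\le0$. Hence
$$0\le F(x_0,y)+F(y,x_0)\le F(x_0,y),$$
and so $F(x_0,y)=0$. □

For a bounded continuous function $p:X\to\mathbb R$ put
$$F_p(x,y)=F(x,y)+(p(y)-p(x))e.$$
For $(VOP)$ this replaces $\phi$ by $\phi+pe$. Conditions (A1) and (A2) pass to $F_p$, and (A1) gives
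$$(f_t+p)(y)\le(f_t+p)(x)+\sigma(F_p(x,y)),\qquad t,x,y\in C.\tag{2}$$
Let $M(f,\varepsilon)=\{y\in C:f(y)\le\inf_Cf+\varepsilon\}$. Then
$$W_\varepsilon(F_p)=\bigcup_{t\in C}M(f_t+p,\varepsilon).\tag{3}$$
Indeed, $x\in W_\varepsilon(F_p)$ means that $x\in M(f_x+p,\varepsilon)$, and the opposite inclusion follows from (2).

## 2. Localization at one scale

We first thin out a finite family of competitors so that each survivor wins somewhere by a definite margin, while the best values deteriorate only slightly. Random orders are used in a similar way for metric decompositions in [12]. Finite representations of efficient sets are studied in [1, 17].

**Lemma 2.1.** *Let $Z,T$ be nonempty finite sets, $V:Z\times T\to\mathbb R$ and $\varepsilon>0$. There is a nonempty set $Z'\subset Z$ such that*

- ***(a):*** *for every $t\in T$,*
$$\min_{z\in Z'}V(z,t)\le\min_{z\in Z}V(z,t)+\varepsilon\log\big(|T|(|Z|+1)\big),$$
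- ***(b):*** *for every $z\in Z'$ there is $t\in T$ with $V(z',t)>V(z,t)+\varepsilon$ for all $z'\in Z'\setminus\{z\}$.*

*Proof.* For each $t$, list $Z$ as $z^t_1,z^t_2,\dots$ so that $V(z^t_i,t)$ is nondecreasing in $i$. Given an order in which $Z$ is to be inspected, call $i$ a *record* for $t$ if $z_i^t$ is inspected after all of $z_1^t,\dots,z^t_{i-1}$. Let $R_t$ be the number of records.

For a uniformly random order, the events "$i$ is a record for $t$" are independent and have probabilities $1/i$ (see [19]). Thus $2^{R_t}$ has expectation $\prod_{i\le|Z|}(1+1/i)=|Z|+1$. We may therefore fix an order with $\sum_t2^{R_t}\le|T|(|Z|+1)$.

Inspect the elements in this order. Keep $z$ if there is $t$ such that $V(z',t)>V(z,t)+\varepsilon$ for all $z'\ne z$ not yet deleted. Otherwise delete $z$. The set $Z'$ of kept elements is nonempty and satisfies (b).

Fix $t$. The minimum of $V(\cdot,t)$ over the undeleted elements can change only when the first undeleted element $z_i^t$ of the list is deleted. It then increases by at most $\varepsilon$, because $z_i^t$ has failed the test. All predecessors of $z_i^t$ in the list were deleted earlier, so $i$ is a record. The total increase is at most $\varepsilon R_t$, which proves (a). □

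Call a bounded function $p$ *$(\varepsilon,r)$-localizing* if there is a finite set $Z'\subset C$ such that

- **(L1):** $M(f_x+p,\varepsilon)\subset\bigcup_{z\in Z'}B(z,r)$ for every $x\in C$,
- **(L2):** for every $z\in Z'$ there is $t\in C$ with $M(f_t+p,\varepsilon)\subset B(z,r)$.

If $0\le q\le\eta<\varepsilon$, then $M(f+q,\varepsilon-\eta)\subset M(f,\varepsilon)$. Hence, for such $q$,
$$p\text{ is }(\varepsilon,r)\text{-localizing}\quad\Longrightarrow\quad p+q\text{ is }(\varepsilon-\eta,r)\text{-localizing}.\tag{4}$$
Put
$$\lambda(\varepsilon)=\kappa\log(1/\varepsilon),\qquad H(\varepsilon)=8\varepsilon\lambda(\varepsilon).$$

**Lemma 2.2.** *Assume (A1) and (A3). Let $p$ be bounded, $0<\varepsilon\le\frac12$ and $r>0$. For $z\in C$, let $b_z:X\to[0,1]$ vanish at $z$ and equal $1$ outside $B(z,r)$. Then there is a nonempty set $Z'\subset C$ with $|Z'|\le\varepsilon^{-\kappa}$ such that $p+q$ is $(\varepsilon,r)$-localizing, where*
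$$q=H(\varepsilon)\min_{z\in Z'}b_z.$$

*Proof.* Write $T=T_\varepsilon$, $H=H(\varepsilon)$ and $\lambda=\lambda(\varepsilon)\ge1$. Form $Z$ by choosing one point of $M(f_t+p,\varepsilon)$ for each $t\in T$. Apply Lemma 2.1 to
$$V(z,t)=\inf_C(f_t+p+Hb_z).$$
Since $\log(|T|(|Z|+1))\le3\lambda$, for $t\in T$ we obtain
$$\inf_C(f_t+p+q)=\min_{z\in Z'}V(z,t)\le\inf_C(f_t+p)+\varepsilon+3\lambda\varepsilon.$$
Every $f_x$ is uniformly within $\varepsilon$ of some $f_t$ with $t\in T$. Therefore
$$\inf_C(f_x+p+q)\le\inf_C(f_x+p)+3\varepsilon+3\lambda\varepsilon,\qquad x\in C.$$
Consequently,
$$y\in M(f_x+p+q,\varepsilon)\quad\Longrightarrow\quad q(y)\le4\varepsilon+3\lambda\varepsilon<H.\tag{5}$$
This proves (L1).

Given $z\in Z'$, take $t$ from Lemma 2.1(b). Let $y\in M(f_t+p+q,\varepsilon)$, and choose $z'\in Z'$ with $q(y)=Hb_{z'}(y)$. Then
$$V(z',t)\le(f_t+p+q)(y)\le V(z,t)+\varepsilon,$$
so $z'=z$. By (5) we have $b_z(y)<1$, and thus $y\in B(z,r)$. This proves (L2). □

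## 3. The variational principle

As in [7, 9], the perturbation is assembled from contributions at smaller and smaller scales.

**Theorem 3.1.** *Let $C$ be complete, let $F$ satisfy (A1)–(A3), and let $0<\delta\le1$. There is a $\delta$-Lipschitz function $p:X\to[0,\delta]$ such that*

- ***(a):*** *$F_p$ is collectively sharp on $(0,\bar\varepsilon]$ with modulus*
$$\omega(\varepsilon)=2^{14}\kappa^2\delta^{-1}\,\varepsilon\log^4(1/\varepsilon),$$
*where $\bar\varepsilon>0$ depends only on $\kappa$ and $\delta$,*
- ***(b):*** *$F_p$ has (DP), and $W(F_p)$ is nonempty, compact and equal to the closure of $S(F_p)$,*
- ***(c):*** *$d(x,S(F_p))\le2\varepsilon/\delta$ whenever $x\in W_\varepsilon(F_p)$ and $0<\varepsilon\le\bar\varepsilon$.*

*Proof.* *Step 1: construction.* The function $H$ increases from $0$ to $4\kappa$ on $(0,\frac14]$. Put $\varepsilon_0=\delta$, and for $j\ge1$ define $\varepsilon_j\in(0,\frac14)$ by $H(\varepsilon_j)=\varepsilon_{j-1}/8$. Then $\varepsilon_j\le\varepsilon_{j-1}/64$, so
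$$\sum_{i>j}H(\varepsilon_i)\le\varepsilon_j/4,\qquad j\ge0.\tag{6}$$

Let $r_j=4j^2H(\varepsilon_j)/\delta$, and note that $r_j\to0$. Apply Lemma 2.2 successively, with $b_z=\min\{1,d(\cdot,z)/r_j\}$ at the $j$-th step. We obtain functions $q_j:X\to[0,H(\varepsilon_j)]$, with Lipschitz constants at most $\delta/(4j^2)$, such that $q_1+\dots+q_j$ is $(\varepsilon_j,r_j)$-localizing.

The sum $p=\sum_jq_j$ is $\frac\delta2$-Lipschitz and takes values in $[0,\delta/4]$. By (4) and (6),
$$p\text{ is }(\varepsilon_j/2,r_j)\text{-localizing for every }j\ge1.\tag{7}$$
Steps 2 and 3 use only (7) and the continuity and boundedness of $p$.

*Step 2: proof of (a).* Put $\bar\varepsilon=\varepsilon_1/4$. Given $0<\varepsilon\le\bar\varepsilon$, choose $j\ge1$ with $\varepsilon_{j+1}<4\varepsilon\le\varepsilon_j$, and let $Z'$ be the finite set given by (7).

Let $x\in W_\varepsilon(F_p)$. By (3) and (L1), $x\in B(z,r_j)$ for some $z\in Z'$. Take $t$ from (L2) and any $x'\in M(f_t+p,\varepsilon)$. If $F_p(x',y)\le\varepsilon e$, then (2) gives
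$$y\in M(f_t+p,2\varepsilon)\subset B(z,r_j).$$
Hence $d(y,x)\le2r_j$.

With $\Lambda=\log(1/\varepsilon)$ we have
$$j\le\Lambda,\qquad\lambda(\varepsilon_j)\le\kappa\Lambda,\qquad\varepsilon_j=8H(\varepsilon_{j+1})\le8H(4\varepsilon)\le256\kappa\varepsilon\Lambda.\tag{8}$$
These inequalities give $2r_j\le\omega(\varepsilon)$.

*Step 3: proof of (b).* Fix $x\in C$. The sets $M(f_x+p,\varepsilon_j/2)$ are nonempty, closed and decreasing, and the $j$-th is covered by finitely many balls of radius $r_j$. Since $C$ is complete, their intersection $M(f_x+p,0)$ is nonempty and compact.

Let $x_1$ belong to this intersection. Then $F_p(x,x_1)\le0$. By (2), the closed set $\{y:F_p(x_1,y)\le0\}$ is contained in $M(f_x+p,0)$. By Lemma 1.3 it contains some $x_0\in S(F_p)$, and (A1) gives $F_p(x,x_0)\le0$. Thus (DP) holds.

By (3), for $0<\varepsilon\le\frac12$,
$$W(F_p)\subset\bigcup_{t\in T_\varepsilon}M(f_t+p,2\varepsilon)\subset W_{2\varepsilon}(F_p).$$
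The middle set is closed. Intersecting over $\varepsilon$ shows that $W(F_p)$ is closed. It is totally bounded by (L1), and hence compact.

Finally, applying (DP) to the point $x'$ of Step 2 gives
$$d(x,S(F_p))\le\omega(\varepsilon)\quad\text{for }x\in W_\varepsilon(F_p).\tag{9}$$
So $S(F_p)$ is dense in $W(F_p)$.

*Step 4: proof of (c).* Put $W=W(F_p)$ and
$$p^*=p+\tfrac\delta2\min\{1,d(\cdot,W)\}.$$
Each $f_x+p$ attains its infimum on $W$, so $f_x+p^*$ has the same infimum. Consequently $M(f_x+p^*,\varepsilon)\subset M(f_x+p,\varepsilon)$, with equality for $\varepsilon=0$. Thus $p^*$ satisfies (7), hence (a) and (b), and $W(F_{p^*})=W$.

Every $y\in M(f_x+p^*,\varepsilon)$ satisfies $\frac\delta2\min\{1,d(y,W)\}\le\varepsilon$. Since $\bar\varepsilon<\delta/2$, assertion (c) for $p^*$ follows from (3) and (b). So $p^*$ is the required function. □

Assertion (c) is weak sharpness of order one for the perturbed equilibrium problem; compare [2] and the closing remark of [3].

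**Theorem 3.2.** *Let $C$ be a closed subset of a Banach space $X$, and let $k\ge2$ be an integer. Suppose that*

- ***(i):*** *$F$ satisfies (A1)–(A3),*
- ***(ii):*** *there is a $C^k$ function $b:X\to[0,1]$, with bounded derivatives up to order $k$, such that $b(0)=0$ and $b=1$ outside $B(0,1)$.*

*Then for each $0<\delta\le1$ there is a $C^k$ function $p:X\to[0,\delta]$, with $\sup\|D^ip\|\le\delta$ for $1\le i\le k$, such that $F_p$ is collectively sharp on $(0,\bar\varepsilon]$ with modulus*
$$\omega(\varepsilon)=L\varepsilon^{1/k}\log^4(1/\varepsilon).$$
*Assertion (b) of Theorem 3.1 and estimate (9) also hold. The constants $L,\bar\varepsilon$ depend only on $\kappa,\delta,k$ and $b$.*

In a Hilbert space, (ii) holds for every $k$.

*Proof.* In Lemma 2.2 take $b_z=b((\cdot-z)/r)$, and replace $q$ by
$$\tilde q=-\vartheta\ln\Big(\frac1{|Z'|}\sum_{z\in Z'}\exp(-Hb_z/\vartheta)\Big),\qquad\vartheta=\frac{\varepsilon}{4\lambda}.$$
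Then $0\le\tilde q\le H$ and $q\le\tilde q\le q+\varepsilon/4$. By (4), $p+\tilde q$ is $(3\varepsilon/4,r)$-localizing.

The $i$-th derivative of $v\mapsto\ln\sum_z\exp v_z$ in directions $w_1,\dots,w_i$ is their joint cumulant with respect to a probability measure on $Z'$. It is therefore bounded by $c_i\prod_l\|w_l\|_\infty$, with $c_i$ independent of $|Z'|$. Since $H/\vartheta=32\lambda^2$, the chain rule gives
$$\|D^i\tilde q\|\le c\,\varepsilon(\lambda^2/r)^i,\qquad1\le i\le k,$$
where $c$ depends only on $k$ and $b$.

Repeat Step 1 with the same $\varepsilon_j$, with the functions $\tilde q_j$, and with
$$r_j=A\lambda(\varepsilon_j)^2(j^2\varepsilon_j)^{1/k},\qquad A=\max\{1,2c/\delta\}.$$
As $j^2\varepsilon_j\le1$, we get $\|D^i\tilde q_j\|\le\delta/(2j^2)$. So $p=\sum_j\tilde q_j$ has the required bounds, and it satisfies (7) by (4) and (6). By (8), $2r_j\le L\varepsilon^{1/k}\Lambda^{2+3/k}$. Steps 2 and 3 now apply. □

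## 4. Applications to stability of (VEP)

The function $p$ is chosen once, and it serves for all later changes of the data.

**Theorem 4.1.** *Let $p,\omega,\bar\varepsilon$ be given by Theorem 3.1 or Theorem 3.2. Let $G:C\times C\to Y$ satisfy $\sup\|G-F_p\|\le\varepsilon$, where $0<\varepsilon\le\bar\varepsilon/2$. Then*

- ***(a):*** *$d(x,S(F_p))\le\omega(2\varepsilon)$ for all $x\in W_\varepsilon(G)$, and in the case of Theorem 3.1 the bound can be replaced by $4\varepsilon/\delta$,*
- ***(b):*** *if $G$ has (DP), then $d(x,S(G))\le\omega(\varepsilon)$ for all $x\in W(F_p)$,*
- ***(c):*** *if $G$ satisfies (A1), then $d(x,W_\eta(G))\le\omega(\varepsilon)$ for all $x\in W(F_p)$ and all $\eta>0$.*

*Proof.* We have $W_\varepsilon(G)\subset W_{2\varepsilon}(F_p)$, so (a) follows from (9) and Theorem 3.1(c).

Let $x\in W(F_p)$, and let $x'$ satisfy (1) for $F_p$. Any $y$ with $G(x',y)\le0$ satisfies $F_p(x',y)\le\varepsilon e$, and hence $d(y,x)\le\omega(\varepsilon)$. Under (DP) such a $y$ can be found in $S(G)$, which proves (b).

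For (c), the function $\sigma(G(x',\cdot))$ is bounded and vanishes at $x'$. It therefore has an $\eta$-minimizer $y$ at which it is nonpositive. By (A1), $y\in W_\eta(G)$. □

Now let $U$ and $X$ be normed spaces. Consider the parametric problem of [3], given by $F:U\times X\times X\to Y$ and $C:U\rightrightarrows X$. Let $S_p(u)$ be the solution set of $(VEP)$ on $C(u)$ for the bifunction
$$F_p(u,x,y)=F(u,x,y)+(p(y)-p(x))e.$$

**Theorem 4.2.** *Let $U_0$ be a neighbourhood of $u_0$. Suppose that*

- ***(i):*** *$F$ is Lipschitz on $U_0\times X\times X$,*
- ***(ii):*** *$d_H(C(u),C(u_0))\le L_c\|u-u_0\|$ for $u\in U_0$, with $L_c>0$,*
- ***(iii):*** *$C(u_0)$ is nonempty and complete, and $F(u_0,\cdot,\cdot)$ satisfies (A1) and (A3) on it.*

*Let $p$ be given by Theorem 3.1 for the problem at $u_0$. Then there is $L>0$ such that, whenever $\tau=\|u-u_0\|>0$ is small,*
$$d(x,S_p(u_0))\le L\tau\qquad\text{for all }x\in S_p(u).$$
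*If $F_p(u,\cdot,\cdot)$ has (DP) on $C(u)$, then also*
$$d(x,S_p(u))\le L\tau\log^4(1/\tau)\qquad\text{for all }x\in S_p(u_0).$$

*Proof.* We pass between the two feasible sets as in [3]. Let $\ell>0$ be a Lipschitz constant of $F_p$ for the sum norm. Put $\eta=2L_c\tau$ and $\varepsilon=\ell(\tau+2\eta)$. Every point of either feasible set is within $\eta$ of a point of the other.

Let $x\in S_p(u)$, and choose $\bar x\in C(u_0)$ within $\eta$ of $x$. For $y\in C(u_0)$, choose $\bar y\in C(u)$ within $\eta$ of $y$. Then
$$\sigma(F_p(u_0,\bar x,y))\ge\sigma(F_p(u,x,\bar y))-\varepsilon\ge-\varepsilon.$$
So $\bar x$ is an $\varepsilon$-solution at $u_0$, and $d(x,S_p(u_0))\le\eta+2\varepsilon/\delta$.

Next let $x\in S_p(u_0)$, and take $x'$ from (1). Choose successively

- $z\in C(u)$ within $\eta$ of $x'$,
- $z_0\in S_p(u)$ with $F_p(u,z,z_0)\le0$,
- $y\in C(u_0)$ within $\eta$ of $z_0$.

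Then $F_p(u_0,x',y)\le\varepsilon e$, and so $\|z_0-x\|\le\eta+\omega(\varepsilon)$. □

**Remark 4.3.** By Lemma 1.3, (DP) is automatic when $C(u)$ is compact and $F(u,\cdot,\cdot)$ satisfies (A1). If $X$ is a Hilbert space and $p$ is taken from Theorem 3.2 with $k=2$, the same proof gives both estimates with the bound $L\tau^{1/2}\log^4(1/\tau)$. Up to the logarithm this is the order obtained in [3]. Unlike Theorem 3.1 of [3], our estimates compare $u$ with $u_0$ only, and they concern $F_p$ rather than $F$.

## 5. Special case: vector optimization problems

**Theorem 5.1.** *Let $Y=\mathbb R^m$ and $0<\delta\le1$. Suppose that*

- ***(i):*** *$C$ is a complete metric space,*
- ***(ii):*** *$\phi:C\to\mathbb R^m$ is bounded and continuous.*

*Then there is a $\delta$-Lipschitz function $p:C\to[0,\delta]$ such that $\psi=\phi+pe$ has (DP), the set $W(\psi)=\overline{S(\psi)}$ is compact, and*
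$$d_H\big(W_\varepsilon(\psi'),S(\psi)\big)\le L\varepsilon\log^4(1/\varepsilon)\tag{10}$$
*for every $0<\varepsilon\le\bar\varepsilon$ and every $\psi':C\to\mathbb R^m$ with $\sup\|\psi'-\psi\|\le\varepsilon$.*

*If $\psi'$ has (DP), then (10) also holds with $S(\psi')$ or $W(\psi')$ in place of $W_\varepsilon(\psi')$. The constants $L,\bar\varepsilon$ depend only on $m$, $\delta$ and the diameter of $\phi(C)$.*

*Proof.* Conditions (A1) and (A2) are clear. A maximal $\varepsilon$-separated subset of $\phi(C)$ has at most $(1+2\operatorname{diam}\phi(C)/\varepsilon)^m$ elements, which gives (A3). Apply Theorems 3.1 and 4.1. □

**Remark 5.2.** Collective sharpness is also necessary for this kind of stability. Let $C$ be compact and $\phi$ continuous. Suppose that $d_H(S(\phi+qe),S(\phi))\le\varrho$ for all continuous $q$ with $|q|\le2\varepsilon$, where $\varepsilon,\varrho>0$. We claim that every $x\in W_\varepsilon(\phi)$ satisfies (1) for some $x'$, with $\omega(\varepsilon)=5\varrho$.

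First take $q(x)=-2\varepsilon$ and $q=0$ outside $B(x,\varrho)$. Any solution for $\phi+qe$ which dominates $x$ lies in $B(x,\varrho)$, so $d(x,S(\phi))\le2\varrho$. Next take $q=2\varepsilon$ on $B(x,4\varrho)$ and $q=0$ outside $B(x,5\varrho)$. If the claim failed, $S(\phi+qe)$ would miss $B(x,4\varrho)$. But its distance from $x$ is at most $3\varrho$.

## 6. The logarithm cannot be removed

For $m=1$, Ekeland's principle gives (10) without the logarithm. We show that this fails for vector problems, even when vector-valued perturbations are allowed. In this section $\mathcal K=\mathbb R^m_+$, $e=(1,\dots,1)$, and the criteria space carries the maximum norm. Other spaces carry the Euclidean norm $|\cdot|$.

**Theorem 6.1.** *In each of the two cases*

- ***(a):*** *$C\subset\mathbb R^{29}$, $m=28$, $\phi$ linear,*
- ***(b):*** *$C\subset\mathbb R^{28}$, $m=2$, $\phi$ continuous,*

*there exist a compact set $C$, a mapping $\phi$ and $\delta>0$ with the following property. Let $P:C\to\mathbb R^m$ be $\delta$-Lipschitz with $\sup\|P\|\le\delta$, and put $\psi=\phi+P$. Then, for some arbitrarily small $\varepsilon>0$, there are $x\in S(\psi)$ and a continuous $\psi'$ with*
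$$\sup\|\psi'-\psi\|\le\varepsilon,\qquad d(x,W(\psi'))\ge\varepsilon\log^{1/5}(1/\varepsilon).$$

The proof uses finite sets which every Lipschitz graph cuts very shallowly somewhere. The idea of forcing rigidity through an almost maximal slope on a family of wedges comes from the work of Preiss [18] and of Doré and Maleva [10] on differentiability.

Write the points of $\mathbb R^{27}$ as $z=(\xi,a)$, with $\xi\in\mathbb R^{26}$ and $a\in\mathbb R$.

**Lemma 6.2.** *For every sufficiently large even integer $\nu$ there is a finite set*
$$E_\nu\subset\{|\xi|\le2\nu^{-4},\ |a|\le21\},\qquad\log|E_\nu|=O(\nu^2\log\nu),$$
*with the following property. For every $1$-Lipschitz function $\chi:\mathbb R^{26}\to[-1,1]$ there are $z^*=(\xi^*,a^*)\in E_\nu$ and $h\in[\nu^{-17\nu^2},\nu^{-6}]$ such that $a^*<\chi(\xi^*)$ and*
$$a\ge\chi(\xi)-11h\quad\text{for all }z=(\xi,a)\in E_\nu\text{ with }|z-z^*|\le\sqrt\nu\,h/20.$$

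*Proof.* *Step 1: construction.* Put $\theta=1/\nu$, $J=4\nu^2$ and $r_k=\theta^{4(k+1)}$ for $k\ge-1$. A *segment of generation $k$* will be an affine map $(\gamma,\alpha)$ from an interval of length $r_k$ to $\mathbb R^{25}\times\mathbb R$. Generation $0$ consists of the map $\gamma=0$, $\alpha=-1$ on $[0,r_0]$.

Consider a segment of generation $k<J$ on $[s_0,s_1]$. Write $r=r_k$, $v=\gamma'$ and $\tau(s)=\min\{s-s_0,s_1-s\}$. There are $(20\nu^6+1)^2$ pairs $(y_0,y_1)$ with
$$y_i-\alpha(s_i)\in\{0,\theta^2r,2\theta^2r,\dots,20r_{k-1}\},\qquad i=0,1.$$
By comparison of volumes, the unit ball of $\mathbb R^{25}$ contains at least $\nu^{25/2}$ points at mutual distances at least $\theta^{1/2}$. For large $\nu$ we can therefore assign a different such point $w$ to each pair.

Let $l$ be the affine function with $l(s_i)=y_i$. The *arch* associated with the pair is
$$\tilde\gamma=\gamma+\theta(\tau+\theta r)w,\qquad\tilde\alpha=l-2\theta\langle v,w\rangle\tau-6\theta^2r.$$
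Cut each arch into $\nu^4$ segments over intervals of length $r_{k+1}$. These are the *children* of the given segment. They are affine because the midpoint of $[s_0,s_1]$ is a cut point.

Let $E_\nu$ consist of the endpoints $(s,\gamma(s),\alpha(s))$ of all segments of generation $J$. The bound on $|E_\nu|$ is immediate.

We always have $|v|\le J\theta=4\nu$. Hence
$$|\tilde\gamma-\gamma|\le\theta r,\qquad-5r\le\tilde\alpha-\alpha\le20r_{k-1}+4r.$$
For the lowest pair, $y_i=\alpha(s_i)$, we also have $\tilde\alpha-\alpha\le4r$. Summing over generations gives the stated bounds on $\xi$ and $a$. It also shows that every point $(s,g,a)$ descending from the above arch satisfies
$$|g-\tilde\gamma(s)|\le r_{k+1},\qquad a\ge\tilde\alpha(s)-6r_{k+1}.\tag{11}$$
If the lowest pair is used in all later generations, then in addition
$$a\le\tilde\alpha(s)+6r_{k+1}.\tag{12}$$

*Step 2: choice of a segment.* Fix $\chi$. For a segment of generation $k$ put $f(s)=\chi(s,\gamma(s))$. Call the segment *active* if $0\le f(s_i)-\alpha(s_i)\le20r_{k-1}$ for $i=0,1$. Define its *score* by
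$$\Phi=\frac{f(s_0)-f(s_1)}{r_k}-|v|^2.$$
Then $\Phi\le1+|v|-|v|^2<2$. The initial segment is active and has score at least $-1$.

Since $J\theta^2=4$, the score cannot increase by $\theta^2$ in each of $J$ successive generations. So there is an active segment of some generation $k<J$, with score $\Phi\ge-1$, all of whose active children have score less than $\Phi+\theta^2$. Fix this segment. The inequality $\Phi\ge-1$ gives $|v|\le2$. Put $r=r_k$, $r'=r_{k+1}$ and $h=\theta^2r$. Then $h$ lies in the stated range.

*Step 3: choice of an arch.* Since the segment is active, it has an arch with $f(s_i)\le y_i<f(s_i)+h$ for $i=0,1$. For this arch put
$$D(s)=\chi(s,\tilde\gamma(s))-\tilde\alpha(s).$$
Then $4h\le D(s_i)\le7h$. Since $|v|\le2$, the function $D$ is $7$-Lipschitz for large $\nu$. In particular $D\le20r$, so a child on this arch is active as soon as $D\ge0$ at both of its endpoints.

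The child over $[s,s+r']$ has velocity $v\pm\theta w$, where the sign is that of $\tau'$. Its score equals
$$\frac{D(s)-D(s+r')}{r'}+\frac{y_0-y_1}{r}\pm2\theta\langle v,w\rangle-|v\pm\theta w|^2,$$
which is at least
$$\frac{D(s)-D(s+r')}{r'}+\Phi-2\theta^2.$$
By Step 2, every active child therefore satisfies
$$D(s+r')\ge D(s)-3\theta^2r'.\tag{13}$$

Suppose that all children to the left of a cut point $s<s_1$ are active. Then (13) gives $D(s)\ge4h-3h=h>7r'$, so the next child is active too. By induction all children on the arch are active. Summing (13) from $s$ to $s_1$ gives $D(s)\le D(s_1)+3h$. Thus
$$h\le D(s)\le10h\quad\text{at every cut point }s.\tag{14}$$

By (11) and (14), every point $(s,g,a)\in E_\nu$ descending from this arch satisfies
$$a-\chi(s,g)\ge-10h-14r'\ge-11h.$$
Let $z^*\in E_\nu$ be a descendant over the midpoint of $[s_0,s_1]$ obtained by always using the lowest pair. By (11), (12) and (14),
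$$a^*-\chi(\xi^*)\le-h+7r'<0.$$

*Step 4: isolation.* It remains to show that any $z=(s,g,a)\in E_\nu$ with
$$|z-z^*|\le\sqrt\nu\,h/20=\theta^{3/2}r/20$$
descends from the chosen arch. For such a point, $s$ lies in the middle half of $[s_0,s_1]$. Since $\tilde\gamma$ is $3$-Lipschitz,
$$|g-\tilde\gamma(s)|\le\theta^{3/2}r/5+r'.\tag{15}$$

Suppose that $z$ does not descend from the chosen arch. As $s$ is interior to $[s_0,s_1]$, the points $z$ and $z^*$ then descend from different arches of a common segment of some generation $j\le k$. At the parameter $s$, the $\gamma$-components of these two arches differ by at least $\theta^{3/2}r/4$ if $j=k$, and by at least $\theta^{5/2}r_j$ if $j<k$. By (11), $|g-\tilde\gamma(s)|$ is at least $\theta^{3/2}r/4-r'$ in the first case, and at least $\theta^{5/2}r_j-2r_{j+1}\ge r$ in the second. Both bounds contradict (15) for large $\nu$. □

*Proof of Theorem 6.1.* We first restate the lemma in the form we need. Let $t:\mathbb R^{27}\to[-\frac12,\frac12]$ be $\frac12$-Lipschitz. The equation $\chi(\xi)+t(\xi,\chi(\xi))=0$ defines a $1$-Lipschitz function $\chi$ with $|\chi|\le1$. The number $a+t(z)$ has the sign of $a-\chi(\xi)$ and at most $\frac32$ times its absolute value. With $\varepsilon=17h$, Lemma 6.2 gives
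$$a^*+t(z^*)<0,\qquad a+t(z)+\varepsilon>0\quad\text{for }z\in E_\nu,\ |z-z^*|\le\frac{\sqrt\nu\,\varepsilon}{340}.\tag{16}$$
Here $\varepsilon\to0$ as $\nu\to\infty$, and $\log(1/\varepsilon)=O(\nu^2\log\nu)$. Hence
$$\log^{1/5}(1/\varepsilon)=o(\sqrt\nu).\tag{17}$$
In both cases below we extend $P$ componentwise to the ambient space, keeping its bounds.

*(a)* Translate each $E_\nu$ by $1/\nu$ along the first axis, and let $E$ be the closure of the union over all large even $\nu$. The set $E$ is compact, and its $\nu$-th block is at distance at least $\nu^{-2}$ from the rest of $E$. So (16) holds with $E$ in place of $E_\nu$.

Let $Q$ be a closed ball containing the $1$-neighbourhood of $E$. Let $A$ be a linear isomorphism of $\mathbb R^{27}$ onto $\{v\in\mathbb R^{28}:\sum v_i=0\}$, scaled so that $\sigma(Az)\ge3|z|$. Define
$$C=\{(z,0,0):z\in Q\}\cup\{(z,a,1):z=(\xi,a)\in E\},\qquad\phi(z,c,\iota)=Az+ce.$$
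Put $\psi_0(z)=\psi(z,0,0)$ and $\psi_1(z)=\psi(z,a,1)$. For small $\delta$ we have $\sigma(\psi_i(z)-\psi_i(\bar z))\ge|z-\bar z|$. Thus distinct points in the same part of $C$ have incomparable values.

We can write
$$\psi_0(z)=A(z+w_0(z))+c_0(z)e,\qquad\psi_1(z)=A(z+w_1(z))+(a+c_1(z))e,$$
where $w_i$ and $c_i$ have suprema and Lipschitz constants $O(\delta)$. By the contraction principle, the equation $z'+w_0(z')=z+w_1(z)$ defines a $2$-Lipschitz map $z\mapsto z'$ with $|z'-z|\le1$. With $t(z)=c_1(z)-c_0(z')$ we obtain
$$\psi_1(z)=\psi_0(z')+(a+t(z))e.\tag{18}$$
For small $\delta$, (16) applies to this function $t$.

By (18), $\psi_1(z^*)$ lies strictly below a point of $\psi_0(Q)$. Since the points of $\psi_0(Q)$ are mutually incomparable, none of them dominates $\psi_1(z^*)$. Hence $x=(z^*,a^*,1)\in S(\psi)$.

Put $\psi'(z,c,\iota)=\psi(z,c,\iota)+\varepsilon\iota e$. By (16) and (18), every point of $C$ within $\sqrt\nu\,\varepsilon/340$ of $x$ is strictly dominated for $\psi'$. The assertion follows from (17).

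*(b)* Take $\delta=\frac14$. Enumerate the points of $E_\nu$ as $z_i=(\xi_i,a_i)$, and on the block $E_\nu\times\{0,1\}$ put
$$\phi_\nu(z_i,\iota)=(100i+\iota a_i,\ -100i+\iota a_i).$$
Let $P$ be $\delta$-Lipschitz. The block has diameter at most $43$, so points with different indices $i$ have incomparable values under $\phi_\nu+P$. The function
$$t(z)=\min_{j=1,2}\big(P_j(z,1)-P_j(z,0)\big)$$
satisfies the hypotheses of (16). Hence $(z^*,1)$ is efficient in the block. After $\varepsilon\iota e$ is added, every point $(z,1)$ within $\sqrt\nu\,\varepsilon/340$ of it is strictly dominated by $(z,0)$.

Multiply both the block and its values by $\mu_\nu=\nu^{-4}/|E_\nu|$. This does not change Lipschitz constants. Then translate the block by $1/\nu$ along the first axis, and its values by $(1/\nu,-1/\nu)$. Let $C$ be the union of these blocks over all large even $\nu$, together with the origin, where we set $\phi=0$.

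The set $C$ is compact and $\phi$ is continuous. The $\nu$-th block and its image have diameter $O(\nu^{-4})$, while neighbouring blocks are at distance of order $\nu^{-2}$. So, under $\phi+P$, the points of a block are incomparable with all points of $C$ outside that block.

The preceding argument now applies within the $\nu$-th block, with $\varepsilon$ replaced by $\mu_\nu\varepsilon$ and with $\psi'=\psi$ on the rest of $C$. Since $\log(1/\mu_\nu)=O(\nu^2\log\nu)$, relation (17) still holds. □

**Remark 6.3.** Theorems 5.1 and 6.1 determine the best general modulus up to the power of the logarithm, which lies between $\frac15$ and $4$. We do not know its exact value. Nor do we know whether the logarithm is needed for two Lipschitz criteria.

## References

[1] Bazgan C., Jamain F., Vanderpooten D., Discrete representation of the non-dominated set for multi-objective optimization problems using kernels, European J. Oper. Res. 260 (2017), 814–827

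[2] Bednarczuk E.M., Weak sharp efficiency and growth condition for vector-valued functions with applications, Optimization 53 (2004), 455–474

[3] Bednarczuk E.M., Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria, ESAIM: Proceedings 17 (2007), 9–18

[4] Bednarczuk E.M., Przybyła M.J., The vector-valued variational principle in Banach spaces ordered by cones with nonempty interiors, SIAM J. Optim. 18 (2007), 907–913

[5] Bianchi M., Kassay G., Pini R., Ekeland's principle for vector equilibrium problems, Nonlinear Anal. 66 (2007), 1454–1464

[6] Bianchi M., Pini R., A note on stability for parametric equilibrium problems, Oper. Res. Lett. 31 (2003), 445–450

[7] Borwein J.M., Preiss D., A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517–527

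[8] Daniilidis A., Pang C.H.J., Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373

[9] Deville R., Godefroy G., Zizler V., A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993), 197–212

[10] Doré M., Maleva O., A compact null set containing a differentiability point of every Lipschitz function, Math. Ann. 351 (2011), 633–663

[11] Ekeland I., On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353

[12] Fakcharoenphol J., Rao S., Talwar K., A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004), 485–497

[13] Finet C., Quarta L., Troestler C., Vector-valued variational principles, Nonlinear Anal. 52 (2003), 197–218

[14] Gerth C., Weidner P., Nonconvex separation theorems and some applications in vector optimization, JOTA 67 (1990), 297–320

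[15] Jiao L., Lee J.H., Pham T.-S., Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983

[16] Li S.J., Li X.B., Wang L.N., Teo K.L., The Hölder continuity of solutions to generalized vector equilibrium problems, European J. Oper. Res. 199 (2009), 334–338

[17] Papadimitriou C.H., Yannakakis M., On the approximability of trade-offs and optimal access of web sources, Proc. 41st FOCS (2000), 86–92

[18] Preiss D., Differentiability of Lipschitz functions on Banach spaces, J. Funct. Anal. 91 (1990), 312–345

[19] Rényi A., Théorie des éléments saillants d'une suite d'observations, Ann. Fac. Sci. Univ. Clermont-Ferrand 8 (1962), 7–13

[20] Rocca M., Genericity of well-posed vector optimization problems, arXiv:2106.00361

[21] Yu J., Essential weak efficient solution in multiobjective optimization problems, J. Math. Anal. Appl. 166 (1992), 230–235
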